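# How Far Bounded Variation Improves the Stability of the Planar Isotropic Cell Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for learned or discretized homogenization depend on how the solution of the cell problem responds to a change in the material. Bhattacharya, Kovachki, Rajan, Stuart and Trautner proved that this map is Lipschitz from $L^q$ to $H^1$ for large $q$, and they model microstructures by functions of bounded variation. We ask how far $q$ can be lowered on such microstructures in two dimensions. At contrast $K^2>1$, Astala's theorem gives the threshold $2K$, and for anisotropic materials bounded variation does not lower it. We prove that for isotropic materials, smoothness of any order $s>0$ in $L^1$ does lower it, and that the corrector gradient is then integrable beyond Astala's exponent $2K/(K-1)$. We also construct microstructures that limit the gain. As $s\to0$ with $K$ fixed, the upper and lower bounds match, and the threshold is $2K-s^{2+o(1)}$. For isotropic materials of bounded variation, the threshold lies strictly between the checkerboard value $\pi/(2\arctan(1/K))$ and $2K$. We do not determine its exact value.

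## 1. Introduction

Homogenization replaces a fine-scale conductivity by an effective one, which is computed from a cell problem. When this computation is carried out on a grid, or is handed to a learned model, the material interfaces are slightly misplaced. The resulting error depends on how much of the field energy a small set can hold. In discontinuous materials the energy concentrates, and the most familiar cause is a corner.

This paper studies how strong the concentration can be when the variation of the material is bounded. For planar isotropic materials, the answer is given by neither of the two classical extremal examples, the checkerboard and the laminate of infinite rank.

Subsection 1.1 formulates the problem and lists our contributions. Subsection 1.2 reviews earlier work, and Subsection 1.3 records the stability estimates that follow from it.

### 1.1. Problem Formulation

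Let $\mathbb T^2=\mathbb R^2/\mathbb Z^2$ and fix $K>1$. Let $\mathsf{PD}$ be the set of measurable symmetric matrix fields on $\mathbb T^2$ with eigenvalues in $[1/K,K]$. General bounds $0<\alpha<\beta$ reduce to these by scaling, with $K=\sqrt{\beta/\alpha}$.

For $A\in\mathsf{PD}$, the corrector $\chi=(\chi_1,\chi_2)$ is the periodic mean-zero $H^1$ solution of
$$\nabla\cdot(A\nabla u_i)=0,\qquad u_i=x_i+\chi_i,\qquad i=1,2.$$
The homogenized coefficient is $\overline A_{ij}=\int_{\mathbb T^2}A\nabla u_i\cdot\nabla u_j$. Following [7], we write
$$G:A\mapsto\chi,\qquad F:A\mapsto\overline A,\qquad \|\chi\|_{\dot H^1}=\|\nabla\chi\|_{L^2}.$$
Proposition 1.3 of [7] states that $G$ is Lipschitz from $L^q$ to $\dot H^1$ for all $q$ above some finite $q_0$. That paper proposes the estimate as a way to bound grid error. It uses bounded variation only to obtain compactness.

For $0<s\le1$ and $M>0$, define
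$$[a]_s=\sup_{y\ne0}\frac{\|a(\cdot+y)-a\|_{L^1(\mathbb T^2)}}{|y|^s},\qquad \mathsf{Iso}_{s,M}=\{aI\in\mathsf{PD}:\ [a]_s\le M\}.$$
The seminorm $[a]_1$ is equivalent to the total variation. Smaller values of $s$ allow fractal interfaces. Our contributions are the following.

1. We prove that on $\mathsf{Iso}_{s,M}$ the map $G$ is Lipschitz for some $q<2K$, and that $\nabla\chi$ is bounded in $L^p$ for some $p>2K/(K-1)$.
2. We construct isotropic microstructures which show that our gain has the right order, $s^{2+o(1)}$, as $s\to0$.
3. We construct isotropic microstructures of uniformly bounded variation that concentrate the field more strongly, by a power, than a checkerboard.

Section 2 describes the microstructures and Section 3 states the theorems. Appendix A proves the preliminary estimates, Appendix B the improved estimate, and Appendix C the lower bounds.

### 1.2. Literature Review

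Bonito, DeVore and Nochetto [8] derived $L^q$ stability from Meyers' higher integrability theorem [14], and [7] adapts their argument to the cell problem. Later work on neural operators for micromechanics also uses Meyers' theorem [17].

In the plane, gradients are locally in $L^p$ for $p<2K/(K-1)$, by work of Astala [2] and of Leonetti and Nesi [13]. The recent determination of the norm of the Beurling–Ahlfors transform [1] gives another proof. Meyers' radial example shows that the range is sharp. It has bounded variation, but it is anisotropic.

For isotropic coefficients, Piccinini and Spagnolo [18] showed that the optimal Hölder exponent improves from $1/K$ to the checkerboard exponent
$$\gamma=\frac4\pi\arctan\frac1K>\frac1K.$$
The integrability exponent does not improve. Milton [15] predicted this using laminates, and Faraco [12] proved it. Astala, Faraco and Székelyhidi [3] reached the endpoint, and [16, 11] treat arbitrary pairs of phases. These constructions use unboundedly many length scales and do not control the variation of the coefficient. We know of no earlier improvement of Astala's exponent under $[a]_s<\infty$. The fractional regularity of similar constructions in elasticity is studied in [19].

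Our proofs use several existing ideas.

- The holomorphic motion argument is Astala's [2]. Smirnov [20] sharpened it for quasicircles by using a derivative at the origin.
- We bound that derivative by heat extension, as Volberg and Nazarov do [21], with a function of Burkholder type [9].
- Fractional smoothness is known to pass from the coefficient to the gradient; see [10].
- Our examples are quantitative versions of the staircases of [15, 12].

For the real part of the Beurling–Ahlfors transform, the sharp entropy inequality is due to Bañuelos and Osękowski [5]. The main new step here is to improve the leading constant in an inequality of this type when the number of active scales is limited (Lemmas B.1 and B.2).

### 1.3. Stability Estimates

Throughout the paper, $p$ and $q$ are linked by $1/p+1/q=1/2$. The first estimate is the standard one from [8, 7]. Primes mark the solutions that belong to $A'$.

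**Proposition 1.1.** *For $A,A'\in\mathsf{PD}$,*
$$\|\nabla u_i-\nabla u_i'\|_{L^2}\le K\|A-A'\|_{L^q}\|\nabla u_i\|_{L^p},$$
$$|\overline A_{ij}-\overline{A'}_{ij}|\le\|A-A'\|_{L^{q/2}}\|\nabla u_i\|_{L^p}\|\nabla u_j'\|_{L^p}.$$

The next statement follows quickly from [2, 13, 14]. It is the baseline for our results.

**Proposition 1.2.** *If $q>2K$, then $G$ is Lipschitz from $(\mathsf{PD},L^q)$ to $\dot H^1$. If $2\le q<2K$, this fails, even on a subset of $\mathsf{PD}$ with uniformly bounded variation.*

## 2. Microstructures

Each family below has small sets $S$ that hold energy $\int_S|\nabla u_1|^2\asymp|S|^\theta$. Changing the material on part of $S$ then rules out Lipschitz stability for $q<2/\theta$ (Lemma A.1).

**Radial Inclusions.** An annulus with radial conductivity $K$ and tangential conductivity $1/K$ focuses the field on its core. The variation is bounded and $\theta=1/K$. The material is anisotropic.

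**Checkerboards.** Near a corner of the checkerboard with phases $K$ and $1/K$, the exponent is $\theta=\gamma$. The material is isotropic and has bounded variation.

**Staircases.** A square is laminated alternately in the two coordinate directions. Each step sets aside a fraction of order $\kappa$ of the remaining area and increases the field on the rest. We carry this out with exactly isotropic coefficients, and each step reduces the length scale by a factor of order $\kappa^5$. The exponent is $\theta=1/K+O(\kappa^2)$, and the construction has smoothness of order $\kappa/\log(1/\kappa)$.

**Staircases in a Corner.** A finite staircase is shrunk until its variation is of order one and is placed next to a checkerboard corner. The corner amplifies the field that enters it. The resulting exponent is strictly less than $\gamma$.

## 3. Stability Threshold Results

### 3.1. Definition of the Threshold

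**Definition 3.1.** Let $q_*(s)$ be the infimum of those $q\ge2$ such that, for every $M$, the map $G$ is Lipschitz from $(\mathsf{Iso}_{s,M},L^q)$ to $\dot H^1$.

The function $q_*$ is nonincreasing, and $q_*\le2K$ by Proposition 1.2.

### 3.2. Main Theorems

The first theorem improves the stability estimate. It is proved in Appendix B.

**Theorem 3.2.** *Let $K>1$ and $\eta>0$. There is $c=c(K,\eta)\in(0,2K-2)$ with the following property. For $0<s\le1$, put*
$$q=2K-c\,s^{2+\eta},\qquad p=\frac{2q}{q-2}>\frac{2K}{K-1}.$$
*Then $\|\nabla\chi\|_{L^p}\le C$ on $\mathsf{Iso}_{s,M}$, where $C=C(K,\eta,s,M)$. Moreover, for $A\in\mathsf{Iso}_{s,M}$,*
$$\|G(A)-G(A')\|_{\dot H^1}\le C\|A-A'\|_{L^q}\quad\text{for all }A'\in\mathsf{PD},$$
$$|F(A)-F(A')|\le C\|A-A'\|_{L^{q/2}}\quad\text{for all }A'\in\mathsf{Iso}_{s,M}.$$

For example, replacing $A\in\mathsf{Iso}_{1,M}$ by its averages on pixels of side $h$ changes the corrector by $O(h^{1/q})$ in $\dot H^1$, with $1/q>1/(2K)$.

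The next two theorems limit any further improvement. They are proved in Appendix C.

**Theorem 3.3.** *For each $K>1$ there are $C,s_0>0$ such that the following holds for $0<s<s_0$. There is $M$ such that, whenever*
$$2\le q\le2K-Cs^2\log^2(1/s),$$
*$G$ is not Lipschitz on $(\mathsf{Iso}_{s,M},L^q)$ and $F$ is not Lipschitz on $(\mathsf{Iso}_{s,M},L^{q/2})$.*

**Theorem 3.4.** *For each $K>1$ there are $q>2/\gamma$ and $M$ such that $G$ is not Lipschitz on $(\mathsf{Iso}_{1,M},L^q)$ and $F$ is not Lipschitz on $(\mathsf{Iso}_{1,M},L^{q/2})$.*

In both cases Proposition 1.1 shows that $\|\nabla\chi\|_{L^p}$ is unbounded on the class. Together, the three theorems locate the threshold.

**Corollary 3.5.** *For every $K>1$,*
$$\lim_{s\to0}\frac{\log\big(2K-q_*(s)\big)}{\log s}=2,\qquad\qquad \frac{\pi}{2\arctan(1/K)}<q_*(1)<2K.$$

## 4. Conclusions

In two dimensions, the exponent $q_0$ of [7] can be lowered to $2K$ and no further, even under a bound on the variation. Isotropy alone does not help, as Theorem 3.3 shows when $s\to0$. Isotropy and smoothness together give a strict gain. For small $s$, our examples show that this gain is optimal up to a factor $s^{o(1)}$. Under a bound on the variation, the checkerboard corner is not the worst isotropic microstructure.

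The constant in Theorem 3.2 comes from a compactness argument and is not explicit, and $q_*(1)$ remains unknown. Our examples take a continuum of values in $[1/K,K]$, so we make no claim of optimality for two-phase materials. The proof of the gain is specific to the plane.

# Appendices

All squares have sides parallel to the axes. We identify $\mathbb R^2$ with $\mathbb C$, write $\mathbb D$ for the unit disc, and set $\nabla^\perp u=(-\partial_2u,\partial_1u)$. Constants $c,C>0$ may change from line to line.

## Appendix A. Proofs of Stability Estimates

*Proof of Proposition 1.1.* For periodic $\varphi\in H^1$,
$$\int A'\nabla(u_i'-u_i)\cdot\nabla\varphi=\int(A-A')\nabla u_i\cdot\nabla\varphi.\tag{A.1}$$
Take $\varphi=u_i'-u_i$ and apply Hölder's inequality. The two equations also give $\overline A_{ij}-\overline{A'}_{ij}=\int(A-A')\nabla u_i\cdot\nabla u_j'$, which yields the second bound. ∎

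The following lemma converts concentration of energy into instability.

**Lemma A.1.** *Let $A\in\mathsf{PD}$ equal $a_0I$ on a finite disjoint union $S$ of domains, where $a_0\le\sqrt K$ is constant. Suppose that each domain has a conformal map $\xi=(\xi_1,\xi_2)$ onto a square, and that $u_1$ is an affine function of $\xi_1$ there. Let $S'$ be the union of the preimages of the left halves of the squares. Let $A'=KI$ on $S'$ and $A'=A$ elsewhere. Then, with $E=\int_S|\nabla u_1|^2$,*
$$\|G(A)-G(A')\|_{\dot H^1}^2\ge c(K)E,\qquad|F(A)-F(A')|\ge c(K)E.$$
*Consequently, suppose that a class contains a sequence of such pairs with $|S|\to0$ and $E\ge c|S|^\theta$. Then for $q<2/\theta$, $G$ is not Lipschitz for $L^q$ and $F$ is not Lipschitz for $L^{q/2}$ on that class.*

*Proof.* Fix $\varphi_0\in C_c^\infty((0,1)^2)$ such that $\partial_1\varphi_0$ has integral $1$ over the left half. On a square with side $l$ and lower left corner $\xi^0$, where $u_1=\lambda\xi_1+\text{const}$, set $\varphi=\lambda l\,\varphi_0((\xi-\xi^0)/l)$. Dirichlet integrals are conformally invariant, so $\int_{S'}\nabla u_1\cdot\nabla\varphi=E$ and $\int|\nabla\varphi|^2=CE$. Now (A.1) gives the first bound.

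For the second, the variational principle gives
$$\overline{A'}_{11}-\overline A_{11}=\min_\varphi\Big(\int A\nabla\varphi\cdot\nabla\varphi+(K-a_0)\int_{S'}|\nabla u_1+\nabla\varphi|^2\Big)\ge\frac{a_0(K-a_0)}{K}\cdot\frac E2,$$
where we minimized pointwise on $S'$. The last claim follows from $\|A-A'\|_{L^r}\le C|S|^{1/r}$ with $r=q$ and $r=q/2$. ∎

*Proof of Proposition 1.2.* By [2, 13], weak solutions with coefficient in $\mathsf{PD}$ satisfy
$$\|\nabla u\|_{L^p(B(0,1))}\le C(K,p)\|\nabla u\|_{L^2(B(0,2))}\quad\text{for }p<2K/(K-1).$$
This range corresponds to $q>2K$, so Proposition 1.1 gives the first claim.

For the second, work in the cell $[-\frac12,\frac12]^2$. Let $A$ have radial eigenvalue $K$ and tangential eigenvalue $1/K$ on $r<|x|<1/4$, and let $A=I$ elsewhere. Direct substitution shows that $u_1=x_1(4\max(|x|,r))^{1/K-1}$ for $|x|<1/4$, and $u_1=x_1$ outside. Apply Lemma A.1 to the square inscribed in $B(0,r)$. Here $|S|\asymp r^2$ and $E\asymp r^{2/K}$. The variations of $A$ and $A'$ stay bounded as $r\to0$, because $|\nabla A|\le C/|x|$ on the annulus. ∎

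## Appendix B. Proof of the Improved Stability Theorem

We first prove an entropy inequality for heat extensions. We then deduce an area distortion bound for real Beltrami coefficients, and apply it to the cell problem.

Let $\Gamma_t(x)=(4\pi t)^{-1}e^{-|x|^2/4t}$, and write $\mu_t=\Gamma_t*\mu$. The first lemma says that a bounded solution of the heat equation cannot switch, at no cost, from depending on $x_2$ where it is positive to depending on $x_1$ where it is negative.

**Lemma B.1.** *Let $0<\eta<1/4$. There are $C,\varepsilon_0>0$, depending only on $\eta$, with the following property. Let $m$ be a real solution of $\partial_tm=\Delta m$ on $\mathbb R^2\times(0,\infty)$ with $|m|\le2$. For $0<\varepsilon<\varepsilon_0$, put*
$$W_0=\mathbf 1_{\{|m|<2\varepsilon\}}|\nabla m|^2,\qquad W_1=(m-2\varepsilon)_+(\partial_1m)^2+(-m-2\varepsilon)_+(\partial_2m)^2.$$
*Then, for all $z\in\mathbb R^2$ and $0<\tau<1$,*
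$$\int_\tau^1\!\!\int\Gamma_t(x-z)(W_0-W_1)\,dx\,dt\le C\varepsilon^{3/2-\eta}\log\frac1\tau+C.$$

*Proof. Step 1: polynomials.* Fix an integer $n\ge2/\eta$. Consider the polynomial solutions $P(x,t)$ of the heat equation with $P(0,0)=0$ and degree at most $n$, where $t$ counts twice. Fix a norm on this space, and let $Z_1=B(0,1)\times(-1,1)$. We claim that
$$\int_{Z_1}P_+(\partial_1P)^2+P_-(\partial_2P)^2\ge c\|P\|^3.\tag{B.1}$$

By homogeneity and compactness, it suffices to show that the integral is positive for $P\ne0$. Such a $P$ takes both signs in $Z_1$. Otherwise the strong maximum principle would make it vanish on $B(0,1)\times(-1,0)$, and hence everywhere. If the integral were zero, each of $\partial_1P$ and $\partial_2P$ would therefore vanish on an open set, and hence identically. The heat equation would then force $P=0$.

*Step 2: one cylinder.* Let $r=\varepsilon^{\eta/2}$, and choose $\varepsilon_0$ so that $r\le1/2$. Suppose that $1\le t_0\le2$ and $|m(x_0,t_0)|<2\varepsilon$. Let $Z=B(x_0,r)\times(t_0-r^2,t_0+r^2)$. We claim that, for every $\lambda>0$,
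$$\int_ZW_0\le\lambda\int_ZW_1+C_\lambda\,\varepsilon^{3/2-\eta}|Z|.\tag{B.2}$$

Set $\tilde m(x,t)=m(x_0+rx,t_0+r^2t)$, and define $\widetilde W_0,\widetilde W_1$ from $\tilde m$. Let $P$ be the Taylor polynomial of $\tilde m$ of degree $n$, in the above sense, with its constant term removed. It solves the heat equation. Each derivative of $m$ is bounded for $t\ge1/2$ by a constant depending only on its order, and $r^{n+1}\le\varepsilon$. Hence $\tilde m-P$ and its first two spatial derivatives are $O(\varepsilon)$ on $B(0,2)\times(-1,1)$. With $b=\|P\|$, (B.1) gives
$$\int_{Z_1}\widetilde W_1\ge cb^3-C\varepsilon(b+\varepsilon)^2.$$

Let $\hat m$ be the truncation of $\tilde m$ to $[-2\varepsilon,2\varepsilon]$. Let $\zeta\ge0$ be a smooth cutoff that equals $1$ on $B(0,1)$ and is supported in $B(0,2)$. Then
$$\int_{Z_1}\widetilde W_0\le\int_{-1}^1\!\int\zeta\,\nabla\tilde m\cdot\nabla\hat m=-\int_{-1}^1\!\int\hat m\,\nabla\cdot(\zeta\nabla\tilde m)\le C\varepsilon(b+\varepsilon).$$

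Take $L$ large, depending on $\lambda$ and $\eta$. If $b\le L\sqrt\varepsilon$, the last bound is at most $CL\varepsilon^{3/2}$. If $b>L\sqrt\varepsilon$, then
$$\int_{Z_1}\widetilde W_1\ge\tfrac c2b^3\ge\tfrac c2L^2\varepsilon b\ge\lambda^{-1}\int_{Z_1}\widetilde W_0.$$
Since $\int_ZW_i=r^2\int_{Z_1}\widetilde W_i$ and $|Z|=r^4|Z_1|$, this proves (B.2).

*Step 3: one scale.* Assume $z=0$. Let $\Omega$ be the set where $|x|\le1/r$, $1\le t\le2$ and $|m|<2\varepsilon$. Choose a maximal family of points of $\Omega$, none of which lies in the cylinder of another. Their cylinders cover $\Omega$ with bounded overlap. On each cylinder $|\nabla\log\Gamma_t|\le C/r$ and $|\partial_t\log\Gamma_t|\le C/r^2$, so $\Gamma_t$ varies by at most an absolute factor.

The region $|x|>1/r$ contributes at most $Ce^{-1/(8r^2)}\le C\varepsilon^2$ to the integral of $\Gamma_tW_0$ over $1\le t\le2$. Weighting (B.2) by $\Gamma_{t_0}(x_0)$ and summing, with a small absolute $\lambda$, gives
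$$\int_T^{2T}\!\!\int\Gamma_tW_0\le\frac13\int_{T/2}^{4T}\!\!\int\Gamma_tW_1+C\varepsilon^{3/2-\eta}$$
for $T=1$. By parabolic scaling, this holds for every $T>0$.

*Step 4: all scales.* Sum over the dyadic numbers $T\in[2\tau,1/4]$. Almost every $t$ lies in at most three of the intervals $[T/2,4T]$, and these are contained in $[\tau,1]$. The times not covered on the left lie in $[\tau,4\tau]\cup[1/2,1]$. They contribute at most $C$, because $|\nabla m|^2\le C/t$. ∎

Let $J=\operatorname{diag}(1,-1)$. The gain in the next inequality is the factor $1+\varepsilon$. It costs only $\varepsilon^{3/2-\eta}$ per scale.

**Lemma B.2.** *Let $\eta,\varepsilon,\tau$ be as in Lemma B.1. Let $\mu:\mathbb R^2\to[-1,1]$ be measurable, and let $w$ be a probability measure with finite support. Then*
$$2(1+\varepsilon)\Big|\int_\tau^1\!\!\int J\nabla\mu_t\cdot\nabla w_t\Big|\le\int_\tau^1\!\!\int\frac{|\nabla w_t|^2}{w_t}+C\varepsilon^{3/2-\eta}\log\frac1\tau+\log\frac1\varepsilon+C,$$
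*where $C$ depends only on $\eta$.*

*Proof.* Put $m=(1+\varepsilon)\mu_t$ and $X=\nabla w_t/w_t$. With $y=(|m|-2\varepsilon)_+\le1-\varepsilon$, define
$$\Psi(m)=-y-\log(1-y),\qquad\psi=\Psi'(m)=\frac{y\operatorname{sgn}m}{1-y}.$$
Then $0\le\Psi\le\log(1/\varepsilon)$. Also $\Psi''=(1+|\psi|)^2$ for $|m|>2\varepsilon$, and $\Psi''=0$ for $|m|<2\varepsilon$. Therefore, almost everywhere,
$$|(J-\psi I)\nabla m|^2=\Psi''|\nabla m|^2+W_0-4\psi_+(\partial_1m)^2-4\psi_-(\partial_2m)^2.$$
The last two terms sum to at most $-W_1$. Combining this with $2(J-\psi I)\nabla m\cdot X\le|X|^2+|(J-\psi I)\nabla m|^2$ gives
$$2J\nabla m\cdot X\le|X|^2+\big(2\psi\nabla m\cdot X+\Psi''|\nabla m|^2\big)+W_0-W_1.$$

Multiply by $w_t$ and integrate. Integration by parts shows that
$$\int w_t\big(2\psi\nabla m\cdot X+\Psi''|\nabla m|^2\big)dx=-\frac d{dt}\int w_t\Psi(m)\,dx,$$
so the bracket contributes at most $\log(1/\varepsilon)$. Since $w_t$ is an average of translates of $\Gamma_t$, Lemma B.1 bounds the contribution of $W_0-W_1$. Replacing $\mu$ by $-\mu$ gives the absolute value. ∎

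We use the following standard facts [4, Chapters 2, 3 and 5].

- **(Q1)** Let $|\mu|\le\mathbf 1_{\mathbb D}$ and $|\lambda|<1$. The equation $\bar\partial g=\lambda\mu\,\partial g$ has a unique quasiconformal solution with $g_\lambda(z)=z+O(1/z)$ at infinity. It maps $\mathbb D$ into $B(0,2)$ and is holomorphic in $\lambda$. Moreover $g_\lambda(z)=z+\lambda\,\mathcal C\mu(z)+O(\lambda^2)$, where $\mathcal C\mu=\frac1{\pi z}*\mu$.
- **(Q2)** A $K'$-quasiconformal homeomorphism $g$ of $\mathbb C$ satisfies $\max|g-g(z_0)|\le C(K')\min|g-g(z_0)|$ on every circle centred at $z_0$. If $g(0)=0$ and $g(1)=1$, then $c|z-z'|^{K'}\le|g(z)-g(z')|\le C$ on $B(0,4)$, with constants depending only on $K'$.
- **(Q3)** A nonconstant quasiregular map of $\mathbb C$ is an entire function composed with a quasiconformal homeomorphism of $\mathbb C$. Two quasiconformal maps with the same Beltrami coefficient on a domain differ there by postcomposition with a conformal map.

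Let $k=(K-1)/(K+1)$. Astala's theorem gives $|g_k(T)|\ge c|T|^K$ for $T\subset\mathbb D$. We improve the exponent when $\mu$ is real and $T$ has limited resolution.

**Proposition B.3.** *Let $\eta>0$. There is $c_0=c_0(K,\eta)>0$ such that the following holds for $0<\delta\le1$, with $K_\delta=K-c_0\delta^{2+\eta}\ge(K+1)/2$. Let $\mu$ be real with $|\mu|\le\mathbf 1_{\mathbb D}$. Let $T\subset\mathbb D$ be a union of squares from a grid of side $\rho\le1/2$, with $|T|\le\rho^\delta$. Then*
$$|g_k(T)|\ge c(K,\eta,\delta)\,|T|^{K_\delta}.$$

*Proof.* Let $z_1,\dots,z_N$ be the centres of the squares, and let $w$ be the uniform probability measure on them. Put $\tau=\rho^2$ and $H=\log(1/|T|)$. Then $\log(1/\tau)\le2H/\delta$.

*Step 1: entropy.* The centres are $\rho$-separated, so $w_\tau\le C/(N\rho^2)=Ce^H$. The density $w_1$ has bounded second moment, so $\int w_1\log w_1\ge-C$. Hence
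$$\int_\tau^1\!\!\int\frac{|\nabla w_t|^2}{w_t}=\int w_\tau\log w_\tau-\int w_1\log w_1\le H+C.$$
Choose $\eta'\in(0,1/4)$ with $(2+\eta)(\frac12-\eta')\ge1$. Apply Lemma B.2 with $\eta'$ and $\varepsilon=c\,\delta^{2+\eta}$. If $c=c(\eta)$ is small, the term containing $\log(1/\tau)$ is at most $\varepsilon H/2$. We obtain
$$|\mathcal I|\le(1-\varepsilon/4)H+C_\varepsilon,\qquad\text{where }\ \mathcal I=2\int_\tau^1\!\!\int J\nabla\mu_t\cdot\nabla w_t.\tag{B.3}$$

*Step 2: a nonnegative harmonic function.* Fix $R\in(k,1)$. The functions $d_i(\lambda)=g_\lambda(z_i+\rho/2)-g_\lambda(z_i)$ are holomorphic and never zero. For $|\lambda|\le R$, (Q2) shows that the image of the $i$th square contains a disc of radius comparable to $|d_i(\lambda)|$. The arithmetic–geometric mean inequality and (Q1) then give
$$N\prod_i|d_i(\lambda)|^{2/N}\le\sum_i|d_i(\lambda)|^2\le C_R|g_\lambda(T)|\le4\pi C_R.$$
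Thus the harmonic function
$$U(\lambda)=\log\frac{4\pi C_R}N-\frac2N\sum_i\log|d_i(\lambda)|$$
is nonnegative for $|\lambda|\le R$. It satisfies $U(0)=H+O_R(1)$ and $|g_k(T)|\ge4\pi e^{-U(k)}$.

*Step 3: its derivative at the origin.* We have $\mathcal C\mu=-4\int_0^\infty\partial\mu_t\,dt$. Because $\mu$ is real, $\operatorname{Re}\mathcal C\mu=-2\int_0^\infty\partial_1\mu_t\,dt$. By (Q1),
$$\operatorname{Re}\frac{d_i'(0)}{d_i(0)}=-2\int_0^\infty\frac{\partial_1\mu_t(z_i+\rho/2)-\partial_1\mu_t(z_i)}{\rho/2}\,dt=-2\int_\tau^1\partial_1^2\mu_t(z_i)\,dt+O(1).$$
Here we used $|\nabla\mu_t|\le Ct^{-1/2}$ for $t<\tau$, Taylor's formula with $|\nabla^3\mu_t|\le Ct^{-3/2}$ for $\tau<t<1$, and $|\nabla^2\mu_t|\le Ct^{-2}$ for $t>1$.

Since $\int_\tau^1\Delta\mu_t\,dt=\mu_1-\mu_\tau$ is bounded, we may replace $2\partial_1^2$ by $\partial_1^2-\partial_2^2$. The semigroup property gives
$$-\int(\partial_1^2-\partial_2^2)\mu_{2t}\,dw=\int J\nabla\mu_t\cdot\nabla w_t\,dx,$$
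and both sides are $O(1/t)$. It follows that the average of $\operatorname{Re}(d_i'(0)/d_i(0))$ is $\mathcal I+O(1)$. So the derivative of $U$ along the real axis is $\partial_1U(0)=-2\mathcal I+O(1)$.

*Step 4: a refined Harnack inequality.* Let $K_R=(R+k)/(R-k)$. The Poisson kernel is convex in $\cos\phi$, so
$$\frac{R^2-k^2}{R^2-2Rk\cos\phi+k^2}\le\frac{K_R+K_R^{-1}}2+\frac{K_R-K_R^{-1}}2\cos\phi.$$
Integrate against $U(Re^{i\phi})\,d\phi/2\pi\ge0$ and use (B.3). This gives
$$U(k)\le\frac{K_R+K_R^{-1}}2U(0)+\frac{K_R-K_R^{-1}}4R\,\partial_1U(0)\le\Big(K_R-\frac\varepsilon8(K_R-K_R^{-1})\Big)H+C,$$
with $C$ depending on $K,\eta,R,\varepsilon$. As $R\to1$ we have $K_R\to K$. Choose $R$ so that the coefficient of $H$ is at most $K-\frac\varepsilon{10}(K-K^{-1})$. The claim follows. ∎

*Proof of Theorem 3.2.* Let $aI\in\mathsf{Iso}_{s,M}$. By symmetry it suffices to treat $u=u_1$. Put $\delta=s/(6K^2)$. We will show that
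$$\int_\Sigma|\nabla u|^2\le C|\Sigma|^{1/K_\delta}\quad\text{for all measurable }\Sigma\subset[0,1]^2.\tag{B.4}$$
Taking $\Sigma=\{|\nabla u|>\lambda\}$ then bounds $\nabla u$ in weak $L^{2K_\delta/(K_\delta-1)}$. This bounds $\nabla u$ in $L^p$ whenever $q>2K_\delta$, and in particular for $q=K+K_\delta=2K-c\,s^{2+\eta}$. Proposition 1.1 gives the other claims. In proving (B.4) we may assume that $\sigma=|\Sigma|$ is positive and small.

*Step 1: reduction to pixels.* Let $h=1/\lceil\sigma^{-3/s}\rceil$, and let $\Pi_h$ denote averaging on the grid of side $h$. Apply Proposition 1.2, with exponent $3K$, to $a$ and its translates. This gives
$$\|\nabla u(\cdot+y)-\nabla u\|_{L^2}\le C|y|^{s/(3K)}.$$
Hence $\|\nabla u-\Pi_h\nabla u\|_{L^2}^2\le Ch^{2s/(3K)}\le C\sigma^{2/K}$.

Let $S$ be the union of the $\lceil\sigma/h^2\rceil$ pixels on which $|\Pi_h\nabla u|$ is largest. Then $|S|\le2\sigma$, and by Jensen's inequality
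$$\int_\Sigma|\nabla u|^2\le2\int_S|\nabla u|^2+C\sigma^{2/K}.\tag{B.5}$$
Since $2/K\ge1/K_\delta$, it remains to bound the integral over $S$.

*Step 2: a real Beltrami coefficient.* Define $v$ by $\nabla v=a\nabla^\perp u$. Let $f=u+iv$, adding a constant so that $f(0)=0$. Then
$$\bar\partial f=\nu\,\overline{\partial f},\qquad\nu=\frac{1-a}{1+a}\in[-k,k],\qquad\det Df=a|\nabla u|^2.$$
So $f$ is $K$-quasiregular. It is the sum of a periodic map and a linear map, and the latter has determinant $\int_{\mathbb T^2}\det Df>0$. Hence $f$ is proper and has degree one. The entire function in (Q3) is therefore affine, and $f$ is a homeomorphism.

We have $f(1)=\int_{\mathbb T^2}\partial_1f$, so $1\le|f(1)|\le C(K)$. Multiply $f$ by a small positive constant depending only on $K$. By (Q2), we may then assume that $f(B(0,4))\subset\mathbb D$ and that $|f(z)-f(z')|\ge2c_1|z-z'|^K$ on $B(0,4)$, with $c_1=c_1(K)$.

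The Beltrami coefficient of $f^{-1}$ is $-\nu\circ f^{-1}$, which is real. This is the only place where isotropy is used. Put $\mu=-k^{-1}(\nu\circ f^{-1})\mathbf 1_{\mathbb D}$. By (Q3) and (Q1), $g_k\circ f$ is holomorphic on $B(0,4)$ and bounded by $2$. Its derivative is therefore at most $2$ in modulus on $B(0,3)$.

*Step 3: area distortion.* Let $\rho=c_1h^K$, and let $T$ be the union of the squares of the $\rho$-grid that meet $f(S)$. For $z\in S$, the set $f(B(z,h))$ contains $B(f(z),2\rho)$. So $f^{-1}(T)$ lies within distance $h$ of $S$ and has area at most $9|S|$. In particular $T\subset\mathbb D$, and
$$|g_k(T)|\le4\cdot9|S|\le72\sigma.$$

Suppose that $|T|>\rho^\delta$. Then $T$ contains a union of grid squares with area in $[\rho^\delta/2,\rho^\delta]$. Since $\rho^\delta\ge c\sigma^{1/(2K)}$, Proposition B.3 gives $72\sigma\ge c\sigma^{1/2}$, which is false for small $\sigma$.

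Thus $|T|\le\rho^\delta$, and Proposition B.3 gives $|T|\le C\sigma^{1/K_\delta}$. Finally,
$$\int_S|\nabla u|^2\le C\int_S\det Df=C|f(S)|\le C|T|.$$
Together with (B.5), this proves (B.4). ∎

## Appendix C. Proofs for Microstructure Examples

Call a continuous $H^1_{\rm loc}$ map $(u,v)$ a *pair with coefficient $a$* if $\nabla v=a\nabla^\perp u$. Then $\nabla\cdot(a\nabla u)=0$. If $aI\in\mathsf{PD}$ and $u-x_1$ is periodic, then $u=u_1$ up to a constant. Three operations produce new pairs.

- Multiplying $u$ and $v$ by positive constants $\lambda_1$ and $\lambda_2$ multiplies $a$ by $\lambda_2/\lambda_1$.
- *Transposition*, which exchanges $x_1$ with $x_2$ and $u$ with $v$, inverts the values of $a$.
- Composing with a conformal map $\xi$ replaces $a$ by $a\circ\xi$.

The basic block is a laminate whose boundary layer is exactly isotropic. It can therefore be iterated with no error in the equation.

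**Lemma C.1.** *Let $K^{-2}\le\sigma_-<1<\sigma_+\le K^2$ and $\vartheta=(1-\sigma_-)/(\sigma_+-\sigma_-)$. Let $0<\ell\le\omega\le1/8$ with $1/\ell\in\mathbb N$. There is a Lipschitz pair on $[0,1]^2$ that equals $(x_1,x_2)$ on the boundary and has the following properties, where $b$ is its coefficient and $C=C(K)$.*

1. *$\sigma_+^{-1}e^{-C\ell^2/\omega^2}\le b\le\sigma_-^{-1}e^{C\ell^2/\omega^2}$.*
2. *The function $b-1$, extended by zero, has total variation at most $C/\ell$.*
3. *We have $\nabla u=\sigma_+e_1$ and $\nabla v=e_2$ on a family of disjoint open squares of side $\vartheta\ell$. Their total area lies in $[\vartheta(1-3\omega),\vartheta]$. We call them the active squares.*

*Proof.* Let $\varphi$ be the continuous, odd, $\ell$-periodic function with $1+\varphi'=\sigma_-$ on $|x_1|<(1-\vartheta)\ell/2$ and $1+\varphi'=\sigma_+$ on the rest of the period. Let $\zeta:[0,1]\to[0,1]$ be smooth, zero near the endpoints and equal to $1$ on $[\omega,1-\omega]$, with $|\zeta^{(i)}|\le C\omega^{-i}$ for $i\le3$. Set
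$$u=x_1+\zeta(x_2)\varphi(x_1),\qquad m=\frac{\partial_2u}{\partial_1u}=\frac{\zeta'\varphi}{1+\zeta\varphi'}.$$
Then $\sigma_-\le\partial_1u\le\sigma_+$, and $|\partial_2^im|\le C\ell\omega^{-1-i}$ for $i\le2$.

The gradient lines of $u$ are the graphs of the solutions of
$$\partial_1Y(x_1,y)=m(x_1,Y),\qquad Y(0,y)=y.$$
Since $m$ is odd in $x_1$, the solution $Y$ is even. Thus $Y(-\ell/2,y)=Y(\ell/2,y)$, and $Y$ is $\ell$-periodic. The function $L=\log\partial_yY=\int_0^{x_1}\partial_2m(t,Y)\,dt$ can therefore be estimated on one period:
$$|L|\le C\ell^2/\omega^2,\qquad|\partial_1L|\le C\ell/\omega^2,\qquad|\partial_yL|\le C\ell^2/\omega^3.$$

Define $v$ by $Y(x_1,v(x))=x_2$. Then
$$\nabla v=e^{-L}(-m,1)=b\nabla^\perp u,\qquad b=e^{-L(x_1,v)}/\partial_1u.$$
This gives property 1. Off $2/\ell$ vertical segments we have $|\nabla b|\le C/\ell$, and $b$ is bounded. This gives property 2.

We have $v=x_2$ when $x_1\in\{0,1\}$ and also when $\zeta'(x_2)=0$. This gives the boundary values. It also gives the gradients in property 3 on $1/\ell$ rectangles of width $\vartheta\ell$ and height $1-2\omega$. Fill each rectangle with as many squares as fit. ∎

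Suppose that a pair equals $(\lambda_1x_1,\lambda_2x_2)+\text{const}$ on a square. To *insert* a block, rescale it to that square, multiply its components by $\lambda_1$ and $\lambda_2$, and add constants to match the boundary values. The result is again a pair, and nothing changes outside the square.

**Lemma C.2.** *For all sufficiently small $\kappa>0$ there are $V,\varrho\in(0,1)$ and $\theta_\kappa$ with*
$$\log\frac1V\ge2\kappa,\qquad\log\frac1\varrho\le5\log\frac1\kappa+1,\qquad\theta_\kappa=\frac1K+O(\kappa^2),$$
*and the following property. For each $j\ge0$ there is a pair on $[0,1]^2$ with boundary values $(x_1,e^\kappa x_2)$ and coefficient $a_j\in[1/K,K]$, where $a_0=e^\kappa$, such that:*

1. *There is a union $S_j$ of disjoint squares of side $\varrho^j$, with $|S_j|=V^j$. On $S_j$ we have $a_j=e^{(-1)^j\kappa}$, and $\nabla u$ is a constant multiple of $e_1$. Moreover $\int_{S_j}|\nabla u|^2\asymp V^{j\theta_\kappa}$.*
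2. *Let $a_j'$ be the modification of $a_j$ on $S_j$ from Lemma A.1. The functions $a_{j+1}-a_j$ and $a_j'-a_j$ vanish off $S_j$ and have total variation at most $CV^j\varrho^{-j-1}$.*

*All constants depend only on $K$.*

*Proof.* Put $K_1=Ke^{-\kappa^2}$, and take the block with
$$\sigma_-=e^\kappa/K_1,\qquad\sigma_+=e^{2\kappa},\qquad\omega=\kappa^3,\qquad\ell=1/\lceil\kappa^{-5}\rceil.$$
Let $V$ be its active area and $\varrho=\vartheta\ell$. Start from $(x_1,e^\kappa x_2)$ on $S_0=(0,1)^2$. In each square of $S_j$, insert the block if $j$ is even and its transpose if $j$ is odd. Let $S_{j+1}$ be the union of the new active squares.

The new coefficient takes the values of $e^\kappa b$ or of its reciprocal. For small $\kappa$ these lie in $[1/K,K]$, because
$$e^{-\kappa-C\kappa^4}\le e^\kappa b\le Ke^{-\kappa^2+C\kappa^4}.$$
On the active squares, each step inverts the coefficient and multiplies the Jacobian $a|\nabla u|^2$ by $e^{2\kappa}$. So the energy on $S_j$ is comparable to $(Ve^{2\kappa})^j$. We compute
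$$\vartheta e^{2\kappa}=\frac{K_1-e^\kappa}{K_1-e^{-\kappa}}.$$
For fixed $K_1$, the logarithm of this ratio is odd in $\kappa$. Using $K_1=K+O(\kappa^2)$ and $V=\vartheta(1+O(\kappa^3))$, we find
$$\log(Ve^{2\kappa})=-\frac{2\kappa}{K-1}+O(\kappa^3),\qquad\log V=-\frac{2K\kappa}{K-1}+O(\kappa^3).$$
Let $\theta_\kappa$ be the first quantity divided by the second. This gives property 1 and the bounds on $V$, $\varrho$ and $\theta_\kappa$.

For property 2, note that $S_j$ consists of $V^j\varrho^{-2j}$ squares. Each contributes variation at most $C\varrho^j/\ell$. ∎

*Proof of Theorem 3.3.* Take $\kappa=3s\log(1/s)$ and extend the coefficients of Lemma C.2 periodically. The boundary values show that $u=u_1$ up to a constant.

Let $g$ be $a_{j+1}-a_j$ or $a_j'-a_j$. By property 2,
$$\|g(\cdot+y)-g\|_{L^1}\le CV^j\min(1,|y|\varrho^{-j-1})\le C\varrho^{-s}(V\varrho^{-s})^j|y|^s.$$
For small $s$ we have $\kappa\ge s$, and so
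$$\log\frac1V\ge6s\log\frac1s>s\Big(5\log\frac1\kappa+1\Big)\ge s\log\frac1\varrho.$$
Thus $V\varrho^{-s}<1$. Summing the geometric series bounds $[a_j]_s$ and $[a_j']_s$ by some $M$ independent of $j$. Lemma A.1 now applies for every
$$q<2/\theta_\kappa=2K+O\big(s^2\log^2(1/s)\big).\qquad∎$$

*Proof of Theorem 3.4.* Since $\gamma>1/K$, we can fix a small $\kappa$ with $\theta_\kappa<\gamma$ and $e^\kappa\le\sqrt K$. Let $K_0\in(\sqrt K,K)$, to be chosen last, and put $\gamma_0=\frac4\pi\arctan(1/K_0)$. Constants may now depend on $\kappa$ and $K_0$, but not on $j$.

*Step 1: the checkerboard.* Its solution is classical [6], and we recall a short construction. Let $D=\{|x_1|+|x_2|<1/4\}$. Let $\xi$ be the Riemann map from $D$ onto the rhombus $\{|\xi_1|+K_0|\xi_2|<1/4\}$, with $\xi(0)=0$ and $\xi'(0)>0$. It commutes with the reflections in both axes, so it maps vertices to the corresponding vertices. Hence $(\xi_1,K_0\xi_2)$ is a pair with coefficient $K_0$ that maps each side of $D$ onto itself.

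Extend this pair to the plane so that it commutes with the reflections in the sides of $D$. The extension is continuous. Each reflection inverts the coefficient, as transposition does, so the coefficient is a checkerboard with values $K_0^{\pm1}$. The reflection group contains the translations by $(\frac12,\pm\frac12)$, so the coefficient and $u-x_1$ are $\mathbb Z^2$-periodic.

At the vertex $z_0=(1/4,0)$, the map $\xi$ changes the angle $\pi/2$ to $2\arctan(1/K_0)$. Therefore $|\xi'(z)|\asymp|z-z_0|^{\gamma_0-1}$ near $z_0$.

*Step 2: insertion.* Let $r=\varrho^j$ with $j$ large. By Koebe's theorem, the image under $\xi$ of the disc $B(z_0-re_1,r/2)\subset D$ contains a closed square of side $\asymp r^{\gamma_0}$. In the variable $\xi$, the pair on this square is $(\xi_1,K_0\xi_2)$. Insert there a block with
$$\sigma_-=\sqrt{K_0/K},\qquad\sigma_+=K_0e^{-\kappa},\qquad\omega=1/8.$$
Take $\ell$ independent of $j$ and so small that the coefficient stays in $[1/K,K]$. The active squares have coefficient $e^\kappa$. In one of them, replace the pair by the $j$th pair of Lemma C.2, rescaled and multiplied by $\sigma_+$ to match the boundary values. Return to the variable $x$ and repeat periodically.

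We obtain a coefficient $A_j$ and its exact solution $u_1$. Let $\widetilde S_j$ be the copy of $S_j$, and let $A_j'$ be the modification from Lemma A.1.

*Step 3: estimates.* On the unit square, $a_j-a_0$ and $a_j'-a_0$ have variation at most $C\varrho^{-j}$. The passage to the variable $x$ multiplies lengths by a factor comparable to $r=\varrho^j$. So $A_j$ and $A_j'$ lie in a fixed class $\mathsf{Iso}_{1,M}$. By conformal invariance of the energy,
$$|\widetilde S_j|\asymp(\varrho^2V)^j,\qquad\int_{\widetilde S_j}|\nabla u_1|^2\asymp\big(\varrho^{2\gamma_0}V^{\theta_\kappa}\big)^j\asymp|\widetilde S_j|^\theta,$$
where
$$\theta=(1-t)\gamma_0+t\theta_\kappa,\qquad t=\frac{\log V}{\log(\varrho^2V)}\in(0,1).$$
The weight $t$ does not depend on $K_0$. As $K_0\to K$ we have $\gamma_0\to\gamma$, so $\theta<\gamma$ once $K_0$ is close to $K$. Lemma A.1 then gives the claim for any $q\in(2/\gamma,2/\theta)$. ∎
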